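# More stock can mean more stock-outs in queueing-inventory systems with different priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-class queueing-inventory system of Otten and Daduna, with base stock level $b$, lost sales, and restricted admission of ordinary customers at stock levels up to $s$. We ask whether raising $b$ makes stock-outs rarer, as it does when service takes no time. We assume that total demand is below the service rate $\mu$ and that the restricted demand is below the replenishment rate. For fixed $b-s$ we determine the exponential decay rate of the stock-out probability as $s\to\infty$, and we find an explicit critical service rate $\mu_c$. For $\mu>\mu_c$ the instant-service formula is correct up to a constant factor, uniformly in $s$ and $b$. For $\mu<\mu_c$ and each sufficiently large fixed $b-s$, one more unit of base stock multiplies the stock-out probability by a factor which grows exponentially in $s$. In an explicit parameter region and for large $s$, the smallest admissible level $b=s+1$ minimises the stock-out probability.

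*MSC 2010 Subject Classification:* 60K25; 90B05; 90B22

*Keywords:* queueing-inventory systems, priority customers, rationing, lost sales, decay rate

## 1 Introduction

Otten and Daduna [OD22] study a server which uses one item of stock for each customer. When the stock is at or below a threshold $s$, ordinary customers are admitted only with probability $p$. The last $s$ items thus form a reserve for priority customers, who are lost only during a stock-out. They prove that the system is ergodic if total demand is below the service rate, and they compute the stock distribution for instant service. In their formula the stock-out probability decreases strictly with the base stock level $b$.

We ask whether this remains true for positive service times: *does a higher base stock level protect the priority customers?* It need not, even at arbitrarily light server load. Under the ergodicity condition of [OD22], and when the supplier can keep up with the restricted demand, we determine exactly for which rates one more unit of base stock can increase the loss by a factor exponential in $s$, with $b-s$ fixed.

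The intuition is that admission depends on the stock but not on the queue. While the stock exceeds $s$, a long queue can form, and every customer in it holds a claim on one item. A larger gap $b-s$ makes such a queue more likely, and the queue then consumes the reserve.

Section 2 reviews earlier work and Section 3 recalls the model. Section 4 states and proves the main results. Section 5 shows that the effect already occurs in the smallest system, and Section 6 concludes.

## 2 Related literature and own contributions

*Queueing-inventory systems with lost sales* have a product-form stationary distribution in many cases where the arrival rate is constant while stock is available; see Schwarz and coauthors [SSD+06] and Krenzler and Daduna [KD13]. In the present model this is the case $p=1$, where the stock has the same distribution as under instant service. For $p<1$, [OD22] obtain partial balance relations but not the stock-out probability. The instant-service model with $p=0$ was analysed by Isotupa [Iso15].

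*Feedback admission control* is the closest related topic. Our queue and supplier form a tandem system whose input depends on the second node. For such a system with unlimited buffers, Leskelä [Les06] showed that a faster server can destroy stability. Leskelä and Resing [LR07] found numerically that performance can be non-monotone in the service rates. Ye [Ye06] and Jacobovic and Stiebel [JS26] give other models in which restricting arrivals increases congestion. None of these works concerns the effect of the base stock level on losses.

*Decay rates in two dimensions* are known to depend on boundary behaviour. Kroese, Scheinhardt and Taylor [KST04] showed that the decay rate of the second queue in a tandem can be changed by modifying the transitions at its level zero. Our tridiagonal matrices are analogous to theirs. Ozawa [Oza13] and Miyazawa [Miy15] treat two-dimensional quasi-birth-and-death processes in general. Their results concern the tails of one fixed process. We need estimates which are uniform over a family of systems with finite inventory, and we prove them directly. We borrow the idea of combining product forms to meet boundary conditions from Adan, Wessels and Zijm [AWZ93], and comparison through a Poisson equation from the Markov reward approach [Dij98].

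**Own contributions.** Under assumption (A) below, we prove that the instant-service formula never overestimates the loss. We find the exact decay rate of the loss for fixed $b-s$. We identify the critical service rate above which the formula is accurate up to a constant, and below which more stock can be exponentially harmful. To our knowledge these results are new.

**Notations and conventions.**

- "The rates" are $\lambda_1,\lambda_2,p,\mu,\nu$. They are fixed in all limits.
- Constants $c,C$ are positive and may change from line to line.
- Inequalities between vectors or matrices hold componentwise.

## 3 Description of the model

Priority and ordinary customers arrive in independent Poisson streams with rates $\lambda_1,\lambda_2>0$. A single exponential server with rate $\mu$ serves both classes, with preemptive priority and unlimited waiting room. Each completed service removes one item from the inventory. While the stock $Y$ is below $b$, replenishments arrive one at a time at rate $\nu$.

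If $Y=0$, service stops and all arrivals are lost. If $0<Y\le s$, where $0<s<b$, ordinary customers are admitted with probability $p$. All other arrivals are admitted. We write
$$\lambda:=\lambda_1+\lambda_2,\qquad \alpha:=\lambda_1+p\lambda_2,\qquad \rho:=\lambda/\mu,\qquad m:=b-s,$$
and assume
$$p<1,\qquad \lambda<\mu,\qquad \alpha<\nu. \tag{A}$$

**A Markovian description.** Let $N$ be the total number of customers and $D:=b-Y$ the number of outstanding orders. Because both classes have the same service rate, $(N,D)$ is an irreducible Markov process on $\mathbb N_0\times\{0,\dots,b\}$. Its generator $Q$ has the transitions
$$
\begin{aligned}
(n,d)&\to(n+1,d) &&\text{at rate } a_d:=\lambda 1_{\{d<m\}}+\alpha 1_{\{m\le d<b\}},\\
(n,d)&\to(n-1,d+1) &&\text{at rate } \mu 1_{\{n>0,\ d<b\}},\\
(n,d)&\to(n,d-1) &&\text{at rate } \nu 1_{\{d>0\}}.
\end{aligned}
$$
It is ergodic by [OD22, Section 4.1]. We denote its stationary distribution by $\pi(n,d)$ and put $\pi_d:=\sum_n\pi(n,d)$.

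**Definition 1.** The *loss probability* is $L(s,b):=\pi_b=P(Y=0)$. Since arrivals are Poisson, it is the long-run fraction of priority customers who are lost.

Under instant service, $D$ is a birth-death process whose stationary distribution $\theta$ satisfies $\nu\theta_{d+1}=a_d\theta_d$. Its loss probability is [OD22, Section 5]
$$
L^0(s,b):=\theta_b=\Big[\sum_{k=0}^{s}\Big(\frac\nu\alpha\Big)^k+\Big(\frac\nu\alpha\Big)^s\sum_{j=1}^{m}\Big(\frac\nu\lambda\Big)^j\Big]^{-1}. \tag{1}
$$
This is strictly decreasing in $b$, and $L^0(s,s+m)^{1/s}\to\alpha/\nu$ as $s\to\infty$ for every $m$.

**Discussion of the assumptions.** If $p=1$, then $L=L^0$. If $\alpha\ge\nu$, then $L\ge L^0\ge1/(b+1)$, so the loss does not decay exponentially. The first claim follows from (6) below and the second from Theorem 2; the proofs of both use only $\lambda<\mu$.

## 4 The loss probability of priority customers

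We use the following standard drift bound. It is [MT93, Theorem 14.3.7] applied to the uniformised chain.

**Proposition 1.** *If $V,F,G$ are finite non-negative functions with $QV\le G-F$, then $E_\pi F\le E_\pi G$.*

### 4.1 Main results

**Theorem 2.** *Under (A), $L(s,b)\ge L^0(s,b)$ for all $0<s<b$.*

To describe the decay rate, put
$$
\Gamma_a(x,y):=a(x-1)+\mu\Big(\frac yx-1\Big)+\nu\Big(\frac1y-1\Big),\qquad \bar x:=\frac{\min\{\mu,\nu\}}{\alpha}.
$$
For $1<x\le\bar x$, let $y_-(x)<y_+(x)$ be the positive zeros of $\Gamma_\alpha(x,\cdot)$. Let $K_m(x)$ be the tridiagonal matrix, indexed by $\{0,\dots,m-1\}$, with entries $\mu/x$ above the diagonal, entries $\nu$ below it, and diagonal entries
$$
\lambda(x-1)-\mu-\nu1_{\{d>0\}}+\frac{\mu y_-(x)}{x}1_{\{d=m-1\}}.
$$
Let $\Lambda_m(x)$ be its largest eigenvalue. Let $x_m$ be the zero of $\Lambda_m$ in $(1,\bar x]$, and put $x_m:=\bar x$ if there is none. Lemma 10 justifies these definitions.

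**Theorem 3.** *Under (A), for every $m\ge1$,*
$$\lim_{s\to\infty}L(s,s+m)^{1/s}=\gamma_m:=\frac1{y_+(x_m)}.$$
*If $\lambda>\nu$, the convergence is uniform in $m$.*

The dependence of $\gamma_m$ on $m$ is governed by the critical service rate
$$
\mu_c:=\begin{cases}\dfrac{\lambda\nu}{\alpha}, & \lambda\le\nu,\\[2ex]
\Big(\sqrt\alpha+\sqrt{(\lambda-\alpha)(\nu-\alpha)/\alpha}\,\Big)^2, & \lambda>\nu.\end{cases}
$$
We also put $\mu_1:=\alpha+\lambda(\nu-\alpha)/\alpha$. Direct calculation gives $\nu<\mu_1<\mu_c$.

**Theorem 4.** *Assume (A).*

**(a)** *If $\mu\ge\mu_c$, then $\gamma_m=\alpha/\nu$ for all $m$. If $\mu>\mu_c$, there is a constant $C$, depending only on the rates, such that*
$$L^0(s,b)\le L(s,b)\le C\,L^0(s,b)\qquad\text{for all }0<s<b.$$

**(b)** *If $\mu<\mu_c$, there is an $m_0$ with $\alpha/\nu\le\gamma_{m_0}<\gamma_{m_0+1}<\gamma_{m_0+2}<\cdots$. Hence, for every $m\ge m_0$,*
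$$\lim_{s\to\infty}\left(\frac{L(s,s+m+1)}{L(s,s+m)}\right)^{1/s}>1.$$
*If $\mu\le\mu_1$, one can take $m_0=1$.*

**Corollary 5.** *Assume (A) and $\nu<\lambda<\mu\le\mu_1$. For all sufficiently large $s$, the level $b=s+1$ is the unique minimiser of $L(s,b)$ over all $b>s$.*

By (1), this same level is the unique *maximiser* of the loss under instant service.

**Remark 6.** **(1)** Since $\mu_1>\nu$, part (b) applies with $m_0=1$ whenever $\mu\le\nu$.

**(2)** If $\lambda$ and $\nu$ are fixed and $\alpha\downarrow0$, then $\mu_1\to\infty$. The effect therefore occurs at arbitrarily small loads $\rho$.

**(3)** Take $\lambda_1=1$, $\lambda_2=9$, $p=0$, $\nu=5$, so that $\mu_1=41$ and $\mu_c=49$. Instant service gives the decay rate $0.2$ for every $m$. For $\mu=20$, the true rate increases from $\gamma_1\approx0.328$ to $\lim_m\gamma_m\approx0.433$. This limit is obtained from Lemma 10(d).

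The proofs of Theorems 3 and 4 are in Section 4.5. We first derive some inequalities for $\pi$, which also yield Theorem 2.

### 4.2 Properties of the stationary system

Equating the probability flows across the cuts $\{D\le d\}$ and $\{N\le n\}$, as in [OD22, Section 4.2], gives
$$\nu\pi_{d+1}=\mu\sum_{n\ge1}\pi(n,d)\qquad(d<b), \tag{2}$$
$$\sum_{d<b}a_d\pi_d=\nu(1-\pi_0). \tag{3}$$

For a summable function $w$ on the state space, regarded as a row vector,
$$
\begin{aligned}
(wQ)(n,d)={}&a_dw(n-1,d)+\mu w(n+1,d-1)+\nu w(n,d+1)\\
&-\big(a_d+\mu1_{\{n>0,\,d<b\}}+\nu1_{\{d>0\}}\big)w(n,d),
\end{aligned} \tag{4}
$$
where terms outside the state space are zero. We need the following maximum principle.

**Lemma 7.** *Let $B$ be a set of states and $\kappa\ge0$ a bounded function, with $B\ne\emptyset$ or $\kappa\not\equiv0$. If $w$ is summable, $w\le0$ on $B$, and $wQ\ge\kappa w$ outside $B$, then $w\le0$ everywhere.*

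*Proof.* For large $q$ the matrix $R:=I+(Q-\operatorname{diag}\kappa)/q$ is non-negative, irreducible and substochastic. Outside $B$ we have $w\le wR\le w^+R$, where $w^+$ is the positive part of $w$. Hence $w^+\le w^+R$ everywhere.

Summing over all states shows that $w^+=w^+R$ and $\sum\kappa w^+=0$. By irreducibility, $w^+$ is either identically zero or everywhere positive. The assumption on $B$ and $\kappa$ excludes the second case. ∎

**Lemma 8.** *For all $(n,d)$,*
$$\alpha\,\pi(n,d)\le\mu\,\pi(n+1,d)\le\lambda\,\pi(n,d). \tag{5}$$
*Consequently, $\pi(0,d)\ge(1-\rho)\pi_d$ and*
$$\alpha\pi_d\le\nu\pi_{d+1}\le\lambda\pi_d\qquad(d<b). \tag{6}$$

*Proof.* For a real number $a$, put $v(n,d):=\mu\pi(n+1,d)-a\pi(n,d)$. The coefficients in (4) are the same for all $n\ge1$, so $(vQ)(n,d)=0$ for $n\ge1$. For $n=0$, the balance equations at $(1,d)$ and $(0,d)$ give
$$(vQ)(0,d)=\mu1_{\{d<b\}}\big[\mu\pi(1,d)-a_d\pi(0,d)\big].$$
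With $\kappa:=\mu1_{\{n=0,\,d<b\}}$, these identities read
$$vQ=\kappa v+\kappa\,(a-a_d)\pi.$$
Apply Lemma 7 with $B=\emptyset$, to $v$ for $a=\lambda$ and to $-v$ for $a=\alpha$. This proves (5). The remaining claims follow by summing over $n$ and using (2). ∎

*Proof of Theorem 2.* Put $e_d:=\nu\pi_{d+1}-a_d\pi_d$ for $d<b$. By (6), $e_d\le0$ for $d<m$ and $e_d\ge0$ for $d\ge m$. By (3), $\sum_d e_d=0$.

Define $\psi_{-1}:=0$ and $a_d\psi_d:=L^0+\nu\psi_{d-1}$ for $0\le d<b$. Since $a_d$ is non-increasing, induction shows that $\psi_d$ is increasing. Multiplying the recursion by $\theta_d$ and telescoping gives
$$a_{b-1}\theta_{b-1}\psi_{b-1}=L^0(1-L^0),$$
that is, $\nu\psi_{b-1}=1-L^0$. Therefore
$$\sum_{d<b}e_d\psi_d=\nu\psi_{b-1}\pi_b+\sum_{d<b}\pi_d(\nu\psi_{d-1}-a_d\psi_d)=(1-L^0)L-L^0(1-L)=L-L^0.$$
The left-hand side equals $\sum_{d<b}e_d(\psi_d-\psi_m)$, in which every term is non-negative. ∎

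**Lemma 9.** *Put $h:=(\nu-\alpha)/(\nu+\lambda)$.*

**(a)** *$\sum_{d<m}\pi_d\ge h$ and $\sum_{d<m}\theta_d\ge h$.*

**(b)** *If $\lambda>\nu$, then $\pi(0,d)\le(\nu/\lambda)^{m-d}$ for $d\le m$.*

**(c)** *$\pi_{m-1}\ge c$, where $c$ does not depend on $s$. If $\lambda>\nu$, it does not depend on $m$ either.*

*Proof.* (a) Let $H:=\sum_{d<m}\pi_d$. By (3), $\nu(1-H)\le\lambda H+\alpha$, so $H\ge h$. The distribution $\theta$ also satisfies (3).

(b) Let $W:=N+D$ and $k<m$. All arrivals are admitted on $\{W=k\}$, so the cut $\{W\le k\}$ gives
$$\lambda P(W=k)=\nu P(W=k+1,\,D>0)\le\nu P(W=k+1).$$
Hence $\pi(0,d)\le P(W=d)\le(\nu/\lambda)^{m-d}$.

(c) By (6), for every $J\ge1$,
$$P(m-J\le D<m)\le\pi_{m-1}\sum_{j<J}(\nu/\alpha)^j.$$
For fixed $m$, take $J=m$ and use (a). If $\lambda>\nu$, then (b) and Lemma 8 give $P(D<m-J)\le(1-\rho)^{-1}\sum_{j>J}(\nu/\lambda)^j$. This is at most $h/2$ for some $J$ depending only on the rates, and (a) applies again. ∎

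### 4.3 The matrices $K_m$

We first define a point $(x^*,y^*)$. If $\lambda\le\nu$, put $(x^*,y^*):=(\mu/\lambda,1)$. If $\lambda>\nu$, consider the convex function
$$\Delta(x):=\min_{y>0}\Gamma_\lambda(x,y)=\lambda(x-1)-\mu-\nu+2\sqrt{\mu\nu/x}.$$
It satisfies
$$\Delta(1)<0,\qquad \Delta(\mu/\lambda)=-(\sqrt\lambda-\sqrt\nu)^2<0,\qquad \Delta(\mu/\nu)=(\mu/\nu-1)(\lambda-\nu)>0.$$
Let $x^*\in(\mu/\lambda,\mu/\nu)$ be its unique zero in $(1,\infty)$, and put $y^*:=\sqrt{\nu x^*/\mu}$. Then $\sqrt{\nu/\lambda}<y^*<1$.

In both cases $\Gamma_\lambda(x^*,y^*)=0$ and $\Gamma_\lambda(1,y^*)=(y^*-1)(\mu-\nu/y^*)\le0$. Strict convexity in $x$ gives
$$\Gamma_\lambda(x,y^*)<0\qquad(1<x<x^*). \tag{7}$$

Moreover,
$$x^*-\bar x\ \text{ has the same sign as }\ \mu-\mu_c. \tag{8}$$
For $\lambda\le\nu$ this is immediate. For $\lambda>\nu$ we have $\bar x=\nu/\alpha$, and (8) follows from
$$\Delta(\nu/\alpha)=\frac{(\lambda-\alpha)(\nu-\alpha)}{\alpha}-(\sqrt\mu-\sqrt\alpha)^2.$$

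We use two consequences of the Perron–Frobenius theorem for an irreducible matrix $K$ with non-negative off-diagonal entries. Its largest real eigenvalue $\Lambda$ has positive left and right eigenvectors. If $f>0$ and $Kf\ge tf$, then $\Lambda\ge t$, strictly unless $Kf=tf$; the same holds with both inequalities reversed.

**Lemma 10.** *Let $1<x\le\bar x$.*

**(a)** *The zeros $y_\pm(x)$ exist, $y_-\le1<x\le y_+$, and $y_-y_+=\nu x/\mu$. The function $y_+$ is continuous and strictly increasing, with $y_+(\bar x)=\nu/\alpha$.*

**(b)** *$\Lambda_m$ has at most one zero. It is negative on $(1,x_m)$ and positive on $(x_m,\bar x]$.*

**(c)** *If $\Lambda_m(x)\ge0$, then $\Lambda_{m+1}(x)>0$.*

**(d)** *If $x<x^*$, then $\Lambda_m(x)<0$ for all $m$. If $x>x^*$, then $\Lambda_m(x)>0$ for all large $m$. Thus $x_m$ decreases to $x_\infty:=\min\{x^*,\bar x\}$.*

*Proof.* (a) The function $\Gamma_\alpha(x,\cdot)$ is strictly convex and tends to infinity at $0$ and at $\infty$. It is non-positive at $1$ and at $x$, because
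$$\Gamma_\alpha(x,1)=(x-1)(\alpha-\mu/x),\qquad\Gamma_\alpha(x,x)=(x-1)(\alpha-\nu/x).$$
This gives the two zeros and their location. Their product is read off from the quadratic equation for $y$. At $x=\bar x$ one of the two displayed values vanishes, and in either case $y_+=\nu/\alpha$. For $x<\bar x$, at the point $(x,y_+)$ we have $\partial_y\Gamma_\alpha>0$ and $\partial_x\Gamma_\alpha=\alpha-\mu y_+/x^2\le\alpha-\mu/x<0$. So $y_+$ is strictly increasing.

(c) Extend the positive right eigenvector $f$ of $K_m(x)$ by $f(m):=y_-f(m-1)$. Then $(K_{m+1}f)(d)=\Lambda_mf(d)\ge0$ for $d<m$, and
$$(K_{m+1}f)(m)=\Gamma_\lambda(x,y_-)f(m)=(\lambda-\alpha)(x-1)f(m)>0.$$

(d) Let $x<x^*$. By (7), $\Gamma_\alpha(x,y^*)<0$, so $y_-<y^*\le1$. The vector $f(d):=(y^*)^d$ therefore satisfies $K_mf\le\Gamma_\lambda(x,y^*)f$, and $\Lambda_m(x)<0$.

Let $x>x^*$ and $\lambda>\nu$. Denote by $T_J(x)$ the $J\times J$ tridiagonal matrix with the same off-diagonal entries as $K_J(x)$ and constant diagonal $\lambda(x-1)-\mu-\nu$. Its largest eigenvalue is
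$$\lambda(x-1)-\mu-\nu+2\sqrt{\mu\nu/x}\,\cos\frac{\pi}{J+1}\ \longrightarrow\ \Delta(x)>0\qquad(J\to\infty). \tag{9}$$
Since $K_m\ge T_m$, we get $\Lambda_m(x)>0$ for large $m$.

Let $x>x^*$ and $\lambda\le\nu$. Then $r:=\mu/(\nu x)<1$, and $K_m$ is self-adjoint with respect to the weights $r^d$. The Rayleigh quotient of the constant vector is
$$(x-1)\Big(\lambda-\frac\mu x\Big)-\frac{\mu(1-y_-)}{x}\cdot\frac{r^{m-1}}{\sum_{d<m}r^d},$$
which is positive for large $m$. The last assertion of (d) now follows from (b) and (c).

(b) The set $\{(t,u):\Gamma_\alpha(e^t,e^u)\le0\}$ is convex, so $\log y_-(e^t)$ is convex in $t$. The matrix $K_m(x)$ is similar to the symmetric matrix $S$ with the same diagonal and off-diagonal entries $\sqrt{\mu\nu/x}$. All entries of $S$ are convex in $\log x$. Hence so is
$$\Lambda_m=\max\{v^\top Sv:\ v\ge0,\ |v|=1\}.$$
By the first assertion of (d), $\Lambda_m$ is negative near $x=1$. Convexity and continuity give the claim. ∎

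### 4.4 Upper and lower bounds

Fix $x$. For a function $f$ on $\{0,\dots,b\}$ and $d<b$, put
$$(Mf)(d):=a_d(x-1)f(d)+\mu\Big(\frac{f(d+1)}x-f(d)\Big)+\nu1_{\{d>0\}}\big(f(d-1)-f(d)\big).$$

**Lemma 11.** *Let $1<x\le\bar x$, $y:=y_+(x)$ and $\varepsilon>0$. Suppose that $g>0$ satisfies*
$$Mg(d)\le-\varepsilon y^{d-m}\quad(d<m),\qquad Mg(d)\le0\ \text{ and }\ g(d)\le1\quad(m\le d<b).$$
*Then*
$$L(s,b)\le Cy^{-s}\sum_{d<b}\pi(0,d)g(d)\qquad(s\ge s_0),$$
*where $C$ and $s_0$ depend only on the rates, $x$ and $\varepsilon$.*

*Proof.* Applying $M$ to $d\mapsto y^{d-m}$ gives $0$ for $d\ge m$. For $d<m$ it gives
$$\big[(\lambda-\alpha)(x-1)+\nu(1-1/y)1_{\{d=0\}}\big]y^{d-m}\le(\lambda x+\nu)y^{d-m}.$$
Put $A:=(\lambda x+\nu)/\varepsilon$ and $f(d):=y^{d-m}+Ag(d)$. Then $Mf\le0$.

Let $V(n,d):=x^nf(d)$. For $d<b$, using $y\ge x$,
$$QV(n,d)=x^nMf(d)+\mu1_{\{n=0\}}\Big(f(d)-\frac{f(d+1)}x\Big)\le\mu A\,g(d)1_{\{n=0\}}.$$
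For $d=b$ and all large $s$,
$$QV(n,b)=\nu x^n\big(f(b-1)-f(b)\big)\le\nu x^n\big(A-(y-1)y^{s-1}\big)\le-\frac\nu2(y-1)y^{s-1}.$$
Proposition 1 gives the result. ∎

**Lemma 12.** *Let $1<x<\bar x$ and $\Lambda>0$. Let $u$ be a positive row vector of length $J\le m$ with last entry $1$. Pad it on the left with zeros to obtain $(u(0),\dots,u(m-1))$, and suppose that $uK_m(x)\ge\Lambda u$. Then*
$$L(s,b)\ge c\,\pi_{m-1}\,y_+(x)^{-s}\qquad(s\ge s_0),$$
*where $c$ and $s_0$ depend only on the rates, $x$, $\Lambda$ and the unpadded vector $u$.*

*Proof.* Write $y:=y_+(x)$, $\eta:=y_-(x)$ and $\xi:=\mu y/(\alpha x)$. Then $\xi\ge\mu/\alpha>x$. The number $\xi$ is the second zero of $\Gamma_\alpha(\cdot,y)$, so $\Gamma_\alpha$ vanishes at $(x,y)$, $(\xi,y)$ and $(x,\eta)$.

Choose $n_0\ge1$ and $s_0$ such that
$$\nu(x/\xi)^{n_0}\le\Lambda/2,\qquad(x/\xi)^{n_0}\le(1-\eta/y)/2,\qquad\nu(\eta/y)^{s_0}\le\Lambda/2.$$
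For $s\ge s_0$ define a summable function $\phi$ by
$$
\begin{aligned}
\phi(n,d)&:=x^{-n}u(d),&&d<m,\\
\phi(n,m-1+j)&:=y^{-j}\big[x^{-n}-\xi^{-n}-x^{-n}(\eta/y)^{s+1-j}\big],&&1\le j\le s+1,
\end{aligned}
$$
and put
$$B:=\{n=0\}\cup\{d=b\}\cup\{(n,m-1):n<n_0\}.$$

▶ *We check that $\phi Q\ge0$ outside $B$.* Let $n\ge1$ and use (4).

For $d<m-1$ we have $(\phi Q)(n,d)=x^{-n}(uK_m)(d)\ge0$.

For $d=m-1$ and $n\ge n_0$, the identity $\mu\eta/x=\nu/y$ gives
$$
\begin{aligned}
(\phi Q)(n,m-1)&=x^{-n}(uK_m)(m-1)+\nu\big(\phi(n,m)-x^{-n}/y\big)\\
&\ge x^{-n}\big[\Lambda-\nu(x/\xi)^n-\nu(\eta/y)^s\big]\ge0.
\end{aligned}
$$

For $d=m-1+j$ with $1\le j\le s$, the formula for $\phi$ is a linear combination of $x^{-n}y^{-j}$, $\xi^{-n}y^{-j}$ and $x^{-n}\eta^{-j}$. Each of these solves the balance equation with arrival rate $\alpha$. Hence $\phi Q=0$ for $2\le j\le s$. For $j=1$ we get $\phi Q\ge0$, because the actual value $\phi(n+1,m-1)=x^{-n-1}$ exceeds the value of the formula at $j=0$.

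▶ *We compare $\phi$ and $\pi$ on $B$.* The function $\phi$ is negative if $d=b$, and also if $n=0$ and $d\ge m$. So on $B$ it is positive only at $(0,d)$ with $m-J\le d<m$, and at $(n,m-1)$ with $n<n_0$. At these states Lemma 8 gives
$$\pi(0,d)\ge(1-\rho)(\nu/\lambda)^{m-1-d}\pi_{m-1},\qquad\pi(n,m-1)\ge(1-\rho)(\alpha/\mu)^n\pi_{m-1}.$$
Hence $c\,\pi_{m-1}\phi\le\pi$ on $B$, with $c$ depending only on the stated quantities.

Lemma 7, applied to $c\,\pi_{m-1}\phi-\pi$ with $\kappa=0$, extends this inequality to all states. By (2),
$$\nu L\ge\mu\pi(n_0,b-1)\ge\mu c\,\pi_{m-1}\phi(n_0,b-1)\ge\frac{\mu c}{2}\Big(1-\frac\eta y\Big)x^{-n_0}\,\pi_{m-1}\,y^{-s}.\qquad∎$$

### 4.5 Proofs of the main results

*Proof of Theorem 3.* Fix $m$.

▶ *Upper bound.* Let $1<x<x_m$, so that $\Lambda_m(x)<0$. Let $g$ be the positive right eigenvector of $K_m(x)$ with largest entry $1$, extended by $g(d+1):=y_-g(d)$ for $d\ge m-1$. Then $g\le1$, $Mg=\Lambda_mg$ for $d<m$, and $Mg=0$ for $d\ge m$. Lemma 11 applies with $\varepsilon:=|\Lambda_m|\min_{d<m}g(d)$ and gives $L\le Cy_+(x)^{-s}$ for large $s$. Letting $x\uparrow x_m$ yields $\limsup L^{1/s}\le\gamma_m$.

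▶ *Lower bound.* If $x_m=\bar x$, then $\gamma_m=\alpha/\nu$, and Theorem 2 with (1) gives $\liminf L^{1/s}\ge\gamma_m$. Otherwise let $x_m<x<\bar x$. Apply Lemma 12 to the positive left eigenvector of $K_m(x)$, and use Lemma 9(c). This gives $L\ge cy_+(x)^{-s}$ for large $s$. Now let $x\downarrow x_m$.

▶ *Uniformity for $\lambda>\nu$.* Let $1<x\le\bar x$ with $x<x^*$, and take $g(d):=(y^*)^{d-m}$. Then $Mg\le\Gamma_\lambda(x,y^*)g$. By (7), Lemma 11 applies with $\varepsilon:=|\Gamma_\lambda(x,y^*)|$. Since $y^*>\nu/\lambda$, Lemma 9(b) gives
$$\sum_{d<b}\pi(0,d)g(d)\le1+\sum_{j\ge1}\Big(\frac{\nu}{\lambda y^*}\Big)^j<\infty.$$
Hence, with $C$ and $s_0$ independent of $m$,
$$L(s,s+m)\le Cy_+(x)^{-s}\qquad(s\ge s_0,\ m\ge1). \tag{10}$$

For the lower bound, suppose first that $x^*\ge\bar x$. Since $\lambda>\nu>\alpha$, formula (1) gives
$$L^0(s,s+m)\ge c\,(\alpha/\nu)^s\qquad(s,m\ge1), \tag{11}$$
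and Theorem 2 transfers this bound to $L$.

Suppose next that $x^*<x<\bar x$. By (9), some $T_J(x)$ has largest eigenvalue $\Lambda>0$. Its positive left eigenvector, padded with zeros, satisfies $uK_m(x)\ge\Lambda u$ for every $m\ge J$. Lemmas 12 and 9(c) give $L\ge cy_+(x)^{-s}$ for large $s$, uniformly in $m\ge J$.

Choosing $x$ close to $x_\infty$ in these bounds shows that $L(s,s+m)^{1/s}\to1/y_+(x_\infty)$ as $\min\{s,m\}\to\infty$. By Lemma 10(d), $\gamma_m$ has the same limit. Together with convergence for each fixed $m$, this proves uniformity. ∎

*Proof of Theorem 4.* (b) If $\mu<\mu_c$, then $x^*<\bar x$ by (8). Lemma 10(d) provides an $m_0$ with $\Lambda_{m_0}(\bar x)\ge0$. By Lemma 10(b) and (c), for every $m\ge m_0$ the point $x_m$ is a zero of $\Lambda_m$ and $x_{m+1}<x_m$. Since $y_+$ is strictly increasing, $\gamma_{m+1}>\gamma_m\ge\alpha/\nu$. Theorem 3 gives the assertion about the ratio.

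It remains to check that $\Lambda_1(\bar x)\ge0$ when $\mu\le\mu_1$. We have $\Lambda_1(x)=\lambda(x-1)-\mu+\mu y_-(x)/x$.

- If $\mu\le\nu$, then $y_-(\bar x)=1$ and $\Lambda_1(\bar x)=(\bar x-1)(\lambda-\alpha)>0$.
- If $\mu>\nu$, then $y_-(\bar x)=\nu/\mu$ and $\Lambda_1(\bar x)=\mu_1-\mu$.

(a) If $\mu\ge\mu_c$, then $x^*\ge\bar x$ by (8). So $x_m=\bar x$ and $\gamma_m=\alpha/\nu$ for all $m$. Now let $\mu>\mu_c$. By Theorem 2, only the upper bound on $L$ remains to be proved.

▶ *The case $\lambda>\nu$.* Here $\bar x<x^*$, so (10) holds with $x=\bar x$ and reads $L\le C(\alpha/\nu)^s$. Together with (11), this gives $L\le CL^0$ for $s\ge s_0$. For $s<s_0$, use $L\le1$ and (11).

▶ *The case $\lambda\le\nu$.* Put $x:=\nu/\alpha$. The assumption $\mu>\mu_c$ means that $\rho x<1$. For $V(n,d):=x^{n+d}$,
$$QV=(x-1)\big(a_d-\alpha1_{\{d>0\}}\big)V\le(x-1)\big(\lambda1_{\{d<m\}}-\alpha1_{\{d=b\}}\big)V.$$
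Proposition 1 and (5) give
$$\alpha x^bL\le\lambda E_\pi\big[x^{N+D};\,D<m\big]\le\frac{\lambda}{1-\rho x}\sum_{d<m}x^d\pi_d.$$

By (6), the ratio $\pi_d/\theta_d$ is non-increasing on $\{d<m\}$, while $x^d$ is increasing. Chebyshev's sum inequality with weights $\theta_d$, followed by Lemma 9(a), yields
$$\sum_{d<m}x^d\pi_d\le\frac1h\sum_{d<m}x^d\theta_d=\frac{x^m\theta_m}{h}\sum_{j=1}^m\Big(\frac\alpha\lambda\Big)^j\le\frac{x^m\theta_m}{h}\cdot\frac{\alpha}{\lambda-\alpha}.$$
Since $L^0=\theta_mx^{-s}$, we conclude that
$$L\le\frac{\lambda}{h(\lambda-\alpha)(1-\rho x)}\,L^0.\qquad∎$$

*Proof of Corollary 5.* By Theorem 4(b), $\gamma_m\ge\gamma_2>\gamma_1$ for all $m\ge2$. The uniform convergence in Theorem 3 gives the claim. ∎

## 5 The case of a single reserved item

Theorem 4(b) concerns large reserves and small loss probabilities. The reversal can also occur for $s=1$, where losses are frequent.

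**Proposition 13.** *For $\lambda_1=1$, $\lambda_2=89$, $p=0$, $\mu=100$ and $\nu=10$,*
$$L(1,2)=\frac{900}{2089}<0.431<0.438<L(1,3).$$

*Proof.* Rescale $\pi$ so that $\pi(0,1)=1$. The balance equation at $(0,0)$ gives $\pi(0,0)=1/9$. Equations (2) and (3) become
$$\pi_d=\pi(0,d)+\frac{\pi_{d+1}}{10}\quad(d<b),\qquad\sum_{d<b}a_d\pi_d=10\sum_{d\ge1}\pi_d.$$

For $b=2$ their solution is $(\pi_0,\pi_1,\pi_2)=(199,990,900)/900$, which gives $L(1,2)$.

For $b=3$ put $k:=\pi(0,2)$. The equations give
$$\pi_3=\frac{990-k}{100.1},\qquad L(1,3)=\frac{\pi_3}{109/90+1.11\,k+1.111\,\pi_3}.$$
This expression is decreasing in $k$ on $(0,990)$. The balance equations at $(1,1)$, $(1,0)$ and $(0,1)$ give
$$200\,\pi(1,1)\ge90,\qquad190\,\pi(1,0)=10+10\,\pi(1,1),\qquad100=100\,\pi(1,0)+10k.$$
Hence $k\le10-14.5/19<9.24$. At $k=9.24$ the expression for $L(1,3)$ exceeds $0.438$. ∎

For the same rates, (1) gives $L^0(1,2)\approx0.083$ and $L^0(1,3)\approx0.082$. The instant-service model thus misses both the size of the loss and the direction in which it changes.

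## 6 Conclusion

Under (A), we determined the decay rate of the priority customers' loss probability as the reserve grows with $b-s$ fixed. Above the critical service rate $\mu_c$, the instant-service formula is accurate up to a constant factor. Below $\mu_c$, and for sufficiently large fixed $b-s$, the formula is exponentially too small and raising the base stock level increases the loss.

At $\mu=\mu_c$ we obtained the decay rate but no constant-factor estimate. We also leave open whether the loss probability is monotone in $p$ for all $s$ and $b$ when $\lambda_1+\lambda_2<\mu$.
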